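# An uncoupled projection algorithm for equilibrium problems with a dual solution: almost sure strong convergence from one noisy subgradient per step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equilibrium problems in a separable Hilbert space. The bifunction is upper semicontinuous in its first argument and the dual (Minty) problem has a solution; no other monotonicity is assumed. We propose a projection algorithm that uses one unbiased subgradient sample per iteration and prescribed step sizes, with no linesearch and no cutting half-spaces. If the second moments of the samples grow at most quadratically, the whole sequence converges in norm to a solution, almost surely. On a product set, each block is updated from its own component of the sample alone. We apply the method to Lipschitz convex games on finite-dimensional convex bodies that satisfy a weighted Minty condition. In such games, players who observe only their own bounded, noisy costs converge almost surely to a Nash equilibrium.

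**Keywords:** nonmonotone equilibria; Ky Fan inequality; Minty condition; projection method; stochastic approximation; uncoupled learning

**AMS Subject Classifications:** 65K15; 90C33; 62L20; 91A26

## 1. Introduction and motivation

Let $H$ be a real separable Hilbert space and $C\subseteq H$ a nonempty closed convex set. Let $f:C\times C\to\mathbb R$ vanish on the diagonal. We study the equilibrium problem [1]

$$\text{find } \bar x\in C \text{ such that } f(\bar x,y)\ge 0\quad\forall y\in C. \tag{EP}$$

A point $x^*\in C$ is a *dual*, or *Minty*, solution if $f(x,x^*)\le0$ for all $x\in C$.

Dinh and Muu [2, Theorem 3.1] extended the projection method of Solodov and Svaiter [3] to (EP). They proved convergence in $\mathbb R^n$ when $f$ is jointly continuous and convex in its second argument, (EP) is solvable, and *every* solution is a dual solution. Each of their iterations solves a strongly convex program, runs an Armijo linesearch, and projects onto $C$ intersected with a half-space.

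Later work showed that *one* dual solution suffices if the generated half-spaces are retained. This was done in [4,5] for variational inequalities and in [6,7] for (EP) in Hilbert space. Dinh, Thanh, Tuyen and Chen [8] recently obtained strong convergence without joint weak continuity, projecting onto one selected half-space at a time. In finite dimension, ellipsoid methods find approximate solutions under the Minty condition with complexity polynomial in the dimension and in $\log(1/\epsilon)$ [9,10]. All these methods are centralized: their tests and cuts involve all coordinates at once. They are also not designed for noise that does not vanish.

In the Nash–Cournot application of [2], however, a firm may know only its own costs, and only up to noise. The convergent methods available for noisy or decentralized information need more than one dual solution:

- The subgradient methods of [11,12] require a paramonotonicity or strict stability condition.
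- The extragradient and optimistic methods of [13,14] require Lipschitz operators all of whose solutions are Minty solutions. Moreover, [13] is unconstrained and [14] uses exact gradients.
- The method of [15] treats finite harmonic games with exact gradients.
- The payoff-based methods of [16–18] treat smooth games that are strictly monotone, monotone, or have only Minty equilibria.

The aim of this paper is to obtain convergence from a single dual solution with noisy and decentralized information. Theorem 3.1 gives almost sure norm convergence of the whole sequence. It assumes that $f(\cdot,y)$ is upper semicontinuous and that the subgradient samples satisfy a second-moment bound. On a product set, the blocks share only the step sizes. To our knowledge, convergence under the Minty condition alone was not known for single noisy samples or for uncoupled updates, even for Lipschitz operators in the plane. With exact subgradients and a common normalized step, the growth bound can be dropped (Corollary 3.1). This gives the conclusion of [2, Theorem 3.1] under weaker assumptions. For bounded Lipschitz problems we also prove a dimension-free rate for the gap. We do not improve the finite-dimensional complexity bounds of [9,10].

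The method adds to a subgradient iterate several copies of itself, each projected onto a ball, with radii decreasing to zero. Whenever a copy is pushed against its sphere, it dissipates energy in proportion to the length of the push. One dual solution bounds the total dissipation, and this forces the iterates to be a Cauchy sequence.

The ingredients have their own history. Such a projected copy is the *stop operator* of hysteresis theory, and a sum of them is a Prandtl–Ishlinskii operator; their energy balance is classical [19]. The use of all scales at once was suggested by Doob's upcrossing argument. Dry friction has been used to produce trajectories of finite length in optimization [20]. From online learning we borrow gradient descent on a small ball [21], the addition of iterates [22], and the treatment of constraints [23].

Section 2 collects the tools. Section 3 presents the algorithm and its convergence. Section 4 applies it to games, and Section 5 gives examples.

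## 2. Preliminaries

We write
$$H=H_1\times\dots\times H_N,\qquad C=C_1\times\dots\times C_N,$$
with each $C_i\subseteq H_i$ nonempty, closed and convex. The case $N=1$ covers an arbitrary $C$. The metric projection $P_C$ acts blockwise and is nonexpansive. It satisfies
$$\langle z-P_C(z),\,y-P_C(z)\rangle\le0\qquad\forall y\in C. \tag{2.1}$$

We use two assumptions on the problem.

- **(A1)** $f(\cdot,y)$ is upper semicontinuous on $C$, in the norm topology, for every $y\in C$.
- **(A2)** There is $x^*\in C$ such that $f(x,x^*)\le0$ for every $x\in C$.

If (EP) has a solution and $f$ is pseudomonotone with respect to its solution set, as in [2], then (A2) holds.

**Lemma 2.1.** *Let $B$ be the closed ball of radius $\rho$ centred at the origin. Let $b=P_B(a)$ and $q=a-b$. Then*
$$\|a\|^2=\|b\|^2+2\rho\|q\|+\|q\|^2 .$$

*Proof.* If $\|a\|\le\rho$, then $q=0$. Otherwise $\|b\|=\rho$ and $\|a\|=\rho+\|q\|$. □

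Let $(\mathcal F_k)$ be a filtration and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We abbreviate "almost surely" to a.s.

**Lemma 2.2** (Robbins and Siegmund [24]). *Let $U_k,a_k,c_k$ be nonnegative and $\mathcal F_k$-measurable, with*
$$\mathbb E_kU_{k+1}\le(1+a_k)U_k+c_k .$$
*If $\sum_k(a_k+c_k)<\infty$ a.s., then $U_k$ has a finite limit a.s.*

**Lemma 2.3.** *Let $\zeta^k$ be $\mathcal F_{k+1}$-measurable with values in a separable Hilbert space. If $\mathbb E_k\zeta^k=0$ and $\sum_k\mathbb E_k\|\zeta^k\|^2<\infty$ a.s., then $\sum_k\zeta^k$ converges in norm a.s.*

*Proof.* For an integer $n$, keep the term $\zeta^k$ only when $\sum_{l\le k}\mathbb E_l\|\zeta^l\|^2\le n$. This event belongs to $\mathcal F_k$. The resulting martingale is bounded in $L^2$, so it converges a.s. Almost every outcome retains all terms for some $n$. □

## 3. A projection algorithm for EPs

The vector $u^k$ below is a sample of a subgradient of $f(x^k,\cdot)$ at $x^k$. Its precise properties are stated before Theorem 3.1.

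**Algorithm 1.** Choose $w^0\in C$, numbers $r_1,\dots,r_N>0$, and a nondecreasing sequence of positive integers $J_k\to\infty$. For $j\ge1$, let $B_{ij}\subset H_i$ be the closed ball of radius $\rho_{ij}=r_i2^{-j}$ centred at the origin, and set $s^0_{ij}=0$. At iteration $k=0,1,\dots$, each block $i$ performs the following steps.

*Step 1.* Compute
$$z_i^k=w_i^k+\sum_{j\le J_k}s_{ij}^k,\qquad x_i^k=P_{C_i}(z_i^k).$$
Put $\nu_i^k=(z_i^k-x_i^k)/\|z_i^k-x_i^k\|$, or $\nu_i^k=0$ if $z_i^k=x_i^k$.

*Step 2.* Receive $u_i^k\in H_i$. With a step size $\alpha_k>0$, put
$$d_i^k=\alpha_k\big(u_i^k+2\|u_i^k\|\,\nu_i^k\big).$$

*Step 3.* Update
$$w_i^{k+1}=w_i^k-d_i^k,\qquad s_{ij}^{k+1}=P_{B_{ij}}(s_{ij}^k-d_i^k)\quad(j\le J_k),$$
and keep $s_{ij}^{k+1}=0$ for $j>J_k$.

**Remark 3.1.**

(i) Block $i$ uses only $C_i$, its own variables, $u_i^k$ and $\alpha_k$. An iteration costs one projection onto $C_i$ and $J_k$ rescalings of vectors.

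(ii) The sequence of interest is $\{x^k\}\subset C$. The auxiliary points $w^k$ need not be feasible or approach a solution.

(iii) A standard choice of parameters is
$$\alpha_k=\frac1{\sqrt{k+2}\,\ln^{3/2}(k+2)},\qquad J_k=\lceil\log_2(k+2)\rceil . \tag{3.1}$$
It satisfies $\sum\alpha_k=\infty$ and $\sum J_k\alpha_k^2<\infty$.

For $j\le J_k$, let
$$q_{ij}^k=s_{ij}^k-d_i^k-s_{ij}^{k+1}$$
be the part removed by the projection in Step 3. For all $j$, let $p_{ij}^k=w_i^k-s_{ij}^k$. Then
$$\|w_i^k-p_{ij}^k\|\le\rho_{ij},\qquad\text{and}\qquad p_{ij}^{k+1}-p_{ij}^k=q_{ij}^k\quad\text{for } j\le J_k. \tag{3.2}$$
Thus $p_{ij}^k$ is the centre of a ball that $w_i^k$ drags behind it. Define
$$V_k(y)=\|w^k-y\|^2+\sum_{i,j}\|s_{ij}^k\|^2,\qquad D_k=\sum_i\sum_{j\le J_k}\rho_{ij}\|q_{ij}^k\|,$$
$$T_k=\sum_i\|u_i^k\|\,\|z_i^k-x_i^k\|,\qquad b_k=18J_k\alpha_k^2\|u^k\|^2 .$$

The next two lemmas hold for arbitrary vectors $u^k$.

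**Lemma 3.1.** *For every $y\in C$ and every $k$,*
$$V_{k+1}(y)+2D_k+2\alpha_kT_k\le V_k(y)-2\alpha_k\langle u^k,x^k-y\rangle+b_k. \tag{3.3}$$

*Proof.* We have
$$\|w_i^{k+1}-y_i\|^2=\|w_i^k-y_i\|^2-2\langle d_i^k,w_i^k-y_i\rangle+\|d_i^k\|^2 .$$
For $j\le J_k$, Lemma 2.1 gives
$$\|s_{ij}^{k+1}\|^2+2\rho_{ij}\|q_{ij}^k\|\le\|s_{ij}^k\|^2-2\langle d_i^k,s_{ij}^k\rangle+\|d_i^k\|^2 .$$
For $j>J_k$, both $s_{ij}^k$ and $s_{ij}^{k+1}$ vanish. Summing over $i$ and $j$, we obtain
$$V_{k+1}(y)+2D_k\le V_k(y)-2\langle d^k,z^k-y\rangle+(1+J_k)\|d^k\|^2. \tag{3.4}$$
Since $\|d^k\|\le3\alpha_k\|u^k\|$ and $J_k\ge1$, the last term is at most $b_k$.

By (2.1), $\langle\nu_i^k,x_i^k-y_i\rangle\ge0$. Hence $\langle\nu_i^k,z_i^k-y_i\rangle\ge\|z_i^k-x_i^k\|$, and
$$\begin{aligned}
\alpha_k^{-1}\langle d_i^k,z_i^k-y_i\rangle
&\ge\langle u_i^k,x_i^k-y_i\rangle+\langle u_i^k,z_i^k-x_i^k\rangle+2\|u_i^k\|\,\|z_i^k-x_i^k\|\\
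&\ge\langle u_i^k,x_i^k-y_i\rangle+\|u_i^k\|\,\|z_i^k-x_i^k\| .
\end{aligned}$$
Substitution in (3.4) proves (3.3). □

**Lemma 3.2.** *If $\sum_kD_k<\infty$, then $\{x^k\}$ converges in norm.*

*Proof.* Fix $i$ and $j$. For all large $k$ we have $j\le J_k$, so (3.2) gives
$$\|p_{ij}^{k+1}-p_{ij}^k\|\le D_k/\rho_{ij}.$$
Thus $\{p_{ij}^k\}_k$ has finite length and converges in norm. By (3.2) again,
$$\limsup_{k,l\to\infty}\|w_i^k-w_i^l\|\le2\rho_{ij}.$$
This holds for every $j$, and $\rho_{ij}\to0$. Therefore $\{w_i^k\}$ is a Cauchy sequence.

It follows that $s_{ij}^k=w_i^k-p_{ij}^k$ converges for every $j$. Since $\|s_{ij}^k\|\le\rho_{ij}$ and $\sum_j\rho_{ij}<\infty$, the sum $\sum_js_{ij}^k$ converges too. Hence $z^k$ converges, and so does $x^k=P_C(z^k)$. □

We now describe the samples. The point $w^0$ is deterministic. The step $\alpha_k$ is $\mathcal F_k$-measurable, and $u^k$ is $\mathcal F_{k+1}$-measurable and square integrable. Put $g^k=\mathbb E_ku^k$. We assume that there are deterministic numbers $\varepsilon_k,\beta_k\ge0$ such that, a.s., the following hold.

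- **(B1)** $\langle g^k,y-x^k\rangle\le f(x^k,y)+\varepsilon_k$ for all $y\in C$ and all $k$.
- **(B2)** $\alpha_k^2\,\mathbb E_k\|u^k\|^2\le\beta_k^2(1+\|x^k\|^2)$ for all $k$.
- **(B3)** $\sum_kJ_k\beta_k^2<\infty$ and $\sum_k\alpha_k\varepsilon_k<\infty$.

Condition (B1) says that $g^k$ is an $\varepsilon_k$-subgradient of $f(x^k,\cdot)$ at $x^k$. Convexity of $f(x,\cdot)$ is needed only to make such vectors available. With the parameters (3.1), all three conditions hold for unbiased subgradient samples satisfying
$$\mathbb E_k\|u^k\|^2\le\sigma^2(1+\|x^k\|^2).$$
The constant $\sigma$ need not be known.

Together, (A2) and (B1) imply that, a.s.,
$$\langle g^k,x^*-x^k\rangle\le\varepsilon_k\qquad\forall k. \tag{3.5}$$

**Theorem 3.1.** *Suppose that (A1), (A2) and (B1)–(B3) hold. Then the sequence $\{x^k\}$ generated by Algorithm 1 converges in norm, a.s., to a point $\bar x\in C$. On the event $\sum_k\alpha_k=\infty$, the limit $\bar x$ solves (EP) a.s.*

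*The same is true if (A2) is replaced by (3.5) for some fixed $x^*\in C$.*

*Proof.* We use (A2) only through (3.5).

*Convergence.* Let $r=(\sum_ir_i^2)^{1/2}$, so that $\|z^k-w^k\|\le r$. Since $P_C$ is nonexpansive,
$$\|x^k-x^*\|\le\|z^k-x^*\|\le V_k(x^*)^{1/2}+r .$$
Hence $1+\|x^k\|^2\le M(1+V_k(x^*))$ for a deterministic constant $M$. Set
$$U_k=V_k(x^*)+2\sum_{l<k}D_l ,$$
which is $\mathcal F_k$-measurable. Take conditional expectations in (3.3) with $y=x^*$. By (3.5) and (B2),
$$\mathbb E_kU_{k+1}\le U_k+2\alpha_k\varepsilon_k+18MJ_k\beta_k^2(1+U_k).$$
By (B3) and Lemma 2.2, $U_k$ has a finite limit a.s. In particular $\sum_kD_k<\infty$ a.s. Lemma 3.2 shows that $x^k$ converges in norm to some $\bar x\in C$.

*The limit is a solution.* Since $\{x^k\}$ is bounded a.s., (B2) and (B3) give $\sum_k\mathbb E_kb_k<\infty$ a.s. Lemma 2.2, applied to the partial sums of $b_k$, gives $\sum_kb_k<\infty$ a.s.

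Put $\zeta^k=\alpha_k(u^k-g^k)$. Then $\mathbb E_k\zeta^k=0$ and $\mathbb E_k\|\zeta^k\|^2\le\beta_k^2(1+\|x^k\|^2)$. By Lemma 2.3, both series
$$\sum_k\zeta^k\qquad\text{and}\qquad\sum_k\langle\zeta^k,x^k\rangle$$
converge a.s.

Fix an outcome for which all these conclusions, together with (B1) and (B3), hold and for which $\sum_k\alpha_k=\infty$. The exceptional null set does not depend on any point $y$. For arbitrary $y\in C$, sum (3.3) and use (B1):
$$-\sum_{k<K}\alpha_kf(x^k,y)\le\frac12V_0(y)+\frac12\sum_{k<K}b_k+\sum_{k<K}\alpha_k\varepsilon_k-\sum_{k<K}\langle\zeta^k,x^k-y\rangle .$$
The right side is bounded in $K$. If $f(\bar x,y)<0$, then (A1) gives
$$f(x^k,y)\le\tfrac12 f(\bar x,y)<0$$
for all large $k$. The left side would then tend to $+\infty$. Thus $f(\bar x,y)\ge0$ for every $y\in C$. □

For exact subgradients, no growth condition is needed.

**Corollary 3.1.** *Let $\Omega\supseteq C$ be open and convex, and let $f$ be defined on $C\times\Omega$. Suppose that:*

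- *$f(x,\cdot)$ is convex and lower semicontinuous on $\Omega$ for each $x\in C$;*
- *$f(\cdot,y)$ is upper semicontinuous on $C$ for each $y\in\Omega$;*
- *(A2) holds.*

*Run Algorithm 1 with any subgradient $u^k$ of $f(x^k,\cdot)$ at $x^k$, and with*
$$\alpha_k=\frac1{(k+1)\max\{1,\|u^k\|\}},\qquad J_k=\lceil\log_2(k+2)\rceil .$$
*Then $\{x^k\}$ converges in norm to a solution of (EP).*

*Proof.* A finite lower semicontinuous convex function on an open convex subset of a Banach space is continuous and subdifferentiable [25]. So the subgradients exist. Nothing is random, and (B1)–(B3) hold with $\varepsilon_k=0$ and $\beta_k=1/(k+1)$. By Theorem 3.1, $x^k\to\bar x$. It remains to show that $\{u^k\}$ is bounded, since then $\sum\alpha_k=\infty$.

By upper semicontinuity, $h(y)=\sup_kf(x^k,y)$ is finite on $\Omega$. It is convex and lower semicontinuous, hence continuous. Thus $h\le M$ on some closed ball in $\Omega$ with centre $\bar x$ and radius $2\tau>0$. For large $k$ with $u^k\ne0$,
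$$\tau\|u^k\|\le f\big(x^k,\,x^k+\tau u^k/\|u^k\|\big)\le M. \qquad\square$$

The assumptions of [2, Theorem 3.1] imply those of Corollary 3.1, with $N=1$.

We next give a rate for the gap function
$$\varphi(x)=\sup_{y\in C}\,[-f(x,y)].$$
This function is nonnegative and vanishes exactly at the solutions of (EP).

**Theorem 3.2.** *Suppose that (A2) holds, $C$ has finite diameter $\Delta$, and every $f(\cdot,y)$ is $L$-Lipschitz on $C$. Suppose that (B1) holds with $\varepsilon_k=0$ and that $\mathbb E_k\|u^k\|^2\le\sigma^2$. Use the parameters (3.1) and $r_i=1$. Then, for $K\ge2$,*
$$\frac1K\sum_{k=K}^{2K-1}\mathbb E\,\varphi(x^k)\le M\,K^{-1/4}\ln^{5/4}K ,$$
*where $M$ depends only on $N,\Delta,L,\sigma$.*

*Proof.* Below, $M$ denotes constants depending only on these four quantities. The function $\varphi$ is $L$-Lipschitz. It is at most $L\Delta$, because $-f(x,y)=f(y,y)-f(x,y)$. So it suffices to treat large $K$. Taking expectations in (3.3) with $y=x^*$ gives
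$$\sup_k\mathbb EV_k(x^*)+\mathbb E\sum_kD_k+\mathbb E\sum_kb_k\le M. \tag{3.6}$$

Fix an integer $m$ with $1\le m\le J_K$, and let $\delta=2^{-m}$. For $K\le k\le2K$, put
$$\Lambda_k=\sum_{l=K}^{k-1}\sum_i\sum_{j\le m}\|q_{ij}^l\| .$$
This is $\mathcal F_k$-measurable, and (3.6) gives $\mathbb E\Lambda_{2K}\le M/\delta$. By (3.2) with $j=m$,
$$\|w_i^l-w_i^k\|\le\Lambda_l-\Lambda_k+2\delta\qquad(K\le k\le l\le2K). \tag{3.7}$$

Divide $\{K,\dots,2K-1\}$ into the maximal intervals on which $\lfloor\Lambda_k/\delta\rfloor$ is constant. There are at most $1+\Lambda_{2K}/\delta$ such intervals. Between two indices of one interval:

- $w_i$ changes by at most $3\delta$, by (3.7);
- each $s_{ij}=w_i-p_{ij}$ with $j\le m$ changes by at most $4\delta$;
- $\sum_{j>m}s_{ij}$ changes by at most $2\delta$.

Consequently $z$, and therefore $x$, changes by at most $9\sqrt N\,m\delta$.

Choose a Borel map $Y:C\to C$ with $-f(x,Y(x))\ge\varphi(x)-\delta$. A countably valued one exists, by separability and the Lipschitz assumption. Set $y^k=Y(x^a)$, where $a$ is the first index of the interval containing $k$. Then $y^k$ is $\mathcal F_k$-measurable. By the Lipschitz assumption and (B1),
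$$\varphi(x^k)\le-f(x^k,y^k)+Mm\delta\le\langle g^k,x^k-y^k\rangle+Mm\delta. \tag{3.8}$$

For an interval $\{a,\dots,l-1\}$ and its point $y=Y(x^a)$, we have
$$V_a(y)-V_l(y)=V_a(x^*)-V_l(x^*)+2\langle w^a-w^l,x^*-y\rangle .$$
By (3.7), the last term is at most $2\Delta\sqrt N(\Lambda_l-\Lambda_a+2\delta)$. Summing (3.3) over each interval, and then over the intervals, yields
$$2\sum_{k=K}^{2K-1}\alpha_k\langle u^k,x^k-y^k\rangle\le V_K(x^*)+\sum_kb_k+2\Delta\sqrt N\,(3\Lambda_{2K}+2\delta).$$
The right side has expectation at most $M/\delta$. In the expectation of the left side, we may replace $u^k$ by $g^k$. Now use (3.8) and $\alpha_{2K}\le\alpha_k\le M\alpha_{2K}$ to get
$$\frac1K\sum_{k=K}^{2K-1}\mathbb E\varphi(x^k)\le M\Big(\frac1{\delta K\alpha_{2K}}+m\delta\Big).$$
For large $K$, we can choose $1\le m\le J_K$ so that $\delta$ is within a factor two of $K^{-1/4}\ln^{1/4}K$. This gives the assertion. □

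## 4. Application to uncoupled learning in games

Player $i$ chooses $x_i\in C_i$ to minimize a cost $\theta_i(x)$. We assume that $\theta_i$ is continuous on a product of open convex sets containing $C$, and convex in $x_i$. Let $\partial_i\theta_i(x)$ be its subdifferential with respect to $x_i$. We impose the following weighted Minty condition.

- **(A3)** There are $x^*\in C$ and $\lambda_1,\dots,\lambda_N>0$ such that
$$\sum_i\lambda_i\langle g_i,x_i-x_i^*\rangle\ge0\qquad\forall x\in C,\ \ \forall g_i\in\partial_i\theta_i(x).$$

The players know neither $x^*$ nor the weights. Condition (A3) holds for monotone games that have an equilibrium, including convex-concave zero-sum games with a saddle point. It also holds for finite harmonic games [9,15].

The Nash equilibria are the solutions of (EP) for the continuous bifunction
$$f(x,y)=\sum_i\lambda_i\big[\theta_i(y_i,x_{-i})-\theta_i(x)\big]. \tag{4.1}$$

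**Theorem 4.1.** *Assume (A3), and let every player run Algorithm 1 with the parameters (3.1). Suppose that*
$$\mathbb E_ku_i^k\in\partial_i\theta_i(x^k),\qquad\mathbb E_k\|u^k\|^2\le\sigma^2(1+\|x^k\|^2).$$
*Then $\{x^k\}$ converges in norm to a Nash equilibrium a.s.*

*Proof.* Multiply the inner product of $H_i$ by $\lambda_i$. This changes neither the projections nor the vector $\|u_i^k\|\nu_i^k$. The set $B_{ij}$ becomes the ball of radius $\sqrt{\lambda_i}\,r_i2^{-j}$. So the players are running Algorithm 1 in the new space, with radii $\sqrt{\lambda_i}\,r_i$.

In that space, convexity gives (B1) for (4.1) with $\varepsilon_k=0$, and (A3) gives (3.5). Conditions (B2) and (B3) hold with $\beta_k$ a constant multiple of $\alpha_k$. Apply Theorem 3.1. □

The same rule protects a player whose opponents behave arbitrarily.

**Proposition 4.1.** *Suppose that $C_i$ is bounded and that player $i$ uses (3.1). Let $u_i^k$ be any vectors with $\|u_i^k\|\le\sigma$. Then*
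$$\sup_{y_i\in C_i}\sum_{k<K}\langle u_i^k,x_i^k-y_i\rangle=O(\sqrt K\ln^{3/2}K).$$

*Proof.* Apply Lemma 3.1 to this block alone and drop the index $i$. Let $\Delta$ be the diameter of its feasible set. If $\|z^k-x^k\|\ge\Delta$, then (3.3) gives $V_{k+1}(y)\le V_k(y)+b_k$. Otherwise $V_k(y)\le(2\Delta+r)^2+r^2$, and (3.3) gives
$$V_{k+1}(y)\le(2\Delta+r)^2+r^2+2\alpha_0\sigma\Delta+b_k .$$
Since $\sum b_k<\infty$, it follows that $V_k(y)\le M$ uniformly in $k$ and $y$. Divide (3.3) by $2\alpha_k$ and sum by parts. As $\alpha_k$ decreases, the regret is at most $(M+\sum_kb_k)/(2\alpha_{K-1})$. □

We now suppose that each player observes only one number per round. Let each $C_i\subset\mathbb R^{n_i}$ be compact with nonempty interior. Player $i$ fixes a $C^1$ function $\psi_i$ with compact support in the interior of $C_i$ and with $\int\psi_i^2=1$. The sample below is a one-point estimator of the usual kind; compare [16,17].

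**Algorithm 2.** Take
$$\alpha_k=\frac1{k+1},\qquad\mu_k=(k+1)^{-1/4},\qquad J_k=\lceil\log_2(k+2)\rceil .$$
At iteration $k$, player $i$ performs the following steps.

*Step 1.* Compute $x_i^k$ by Step 1 of Algorithm 1. Draw $\xi_i^k$ with density $\psi_i^2$, independently of the past and of the other players. Play
$$a_i^k=(1-\mu_k)x_i^k+\mu_k\xi_i^k\in C_i .$$

*Step 2.* Observe a cost $t_i^k$ and put
$$u_i^k=-\frac{2t_i^k}{\mu_k}\,\frac{\nabla\psi_i(\xi_i^k)}{\psi_i(\xi_i^k)} .$$

*Step 3.* Perform Steps 2 and 3 of Algorithm 1.

**Theorem 4.2.** *In this setting, assume (A3) and let the costs be $L$-Lipschitz on $C$. Suppose that*
$$|t_i^k|\le\Theta,\qquad\mathbb E[t_i^k\mid\mathcal F_k,\xi^k]=\theta_i(a^k).$$
*Then the played profiles $a^k$ converge to a Nash equilibrium a.s.*

*Proof.* First,
$$\mathbb E_k\|u_i^k\|^2\le4\Theta^2\mu_k^{-2}\int\|\nabla\psi_i\|^2 .$$
So (B2) holds with $\beta_k=O(k^{-3/4})$, and $\sum J_k\beta_k^2<\infty$.

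Given $\mathcal F_k$, the profile $a^k$ has a density and lies in the interior of $C$. By Rademacher's theorem, the partial gradient $G_i=\nabla_i\theta_i(a^k)$ exists a.s. It belongs to $\partial_i\theta_i(a^k)$ and has norm at most $L$. Integration by parts in $\xi_i$ gives
$$g_i^k=-\frac1{\mu_k}\int\theta_i\big((1-\mu_k)x^k+\mu_k\xi\big)\,\nabla(\psi_i^2)(\xi_i)\prod_{l\ne i}\psi_l^2(\xi_l)\,d\xi=\mathbb E_kG_i .$$

Let $\Delta$ be the diameter of $C$, so that $\|a^k-x^k\|\le\Delta\mu_k$. For $y\in C$, convexity and the Lipschitz bound give
$$\begin{aligned}
\langle G_i,y_i-x_i^k\rangle
&\le\theta_i(y_i,a_{-i}^k)-\theta_i(a^k)+L\Delta\mu_k\\
&\le\theta_i(y_i,x_{-i}^k)-\theta_i(x^k)+3L\Delta\mu_k .
\end{aligned}$$
Condition (A3), applied at $a^k$, gives
$$\sum_i\lambda_i\langle G_i,x_i^*-x_i^k\rangle\le L\Delta\mu_k\sum_i\lambda_i .$$

Take conditional expectations and use the weighted inner product from the proof of Theorem 4.1. Then (B1) and (3.5) hold for (4.1), with $\varepsilon_k=3L\Delta\mu_k\sum_i\lambda_i$. We have $\sum\alpha_k\varepsilon_k<\infty$ and $\sum\alpha_k=\infty$. By Theorem 3.1, $x^k$ converges a.s. to a Nash equilibrium. Since $\|a^k-x^k\|\to0$, the profiles $a^k$ have the same limit. □

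Theorem 4.2 covers finite games that satisfy (A3). Regard each simplex as a subset of its affine hull, and let $t_i^k$ be the cost incurred when pure actions are drawn from the mixed profile $a^k$. In particular, the mixed strategies converge a.s. in every finite harmonic game, using realized payoffs only.

## 5. Examples

The first example shows that the algorithm of [2] need not converge when only one dual solution is assumed.

**Example 5.1.** Let $C=\mathbb R^2$ and let $R$ be the rotation by $\pi/2$. Put
$$F(x)=\min\{1,(\|x\|-1)_+\}\,Rx,\qquad f(x,y)=\langle F(x),y-x\rangle .$$
The solutions form the closed unit disc, and $x^*=0$ is a dual solution.

Run Algorithm 1 of [2] with $G=\frac12\|\cdot\|^2$ and any parameters $\eta\in(0,1)$, $\rho>0$. Put $\tau=\eta\rho$ and $t_k=\|x^k\|-1$. Start with $0<t_0<\min\{1,2/\tau^2\}$.

The first trial point is $z=x^k-\tau t_kRx^k$. It passes the linesearch, because $\langle F(z),F(x^k)\rangle\ge\|F(x^k)\|^2$. The next iterate is the projection of $x^k$ onto the line through $0$ and $z$. It is therefore turned clockwise through the angle $\arctan(\tau t_k)$, and
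$$1+t_{k+1}=\frac{1+t_k}{\sqrt{1+\tau^2t_k^2}} .$$
It follows that $0<t_{k+1}<t_k$, that $t_k\to0$, and that $t_{k+1}\ge t_k(1-\tau^2t_k)$. If $\sum t_k$ were finite, the last inequality would keep $t_k$ away from zero. Hence the angles tend to zero and have infinite sum. Every point of the unit circle is a cluster point.

Theorem 3.1 applies to this problem with the parameters (3.1). It gives a.s. convergence even if the two coordinates are updated separately and $F$ is observed with centred noise of bounded variance.

**Example 5.2.** Three players choose $x_i\in[-1,1]$ and have costs $\theta_i=c_ix_1x_2x_3$. The constants $c_i$ are nonzero and sum to zero. This is the mixed extension of a game with actions $\pm1$. Condition (A3) holds with $x^*=0$ and $\lambda_i=1$.

Every feasible point on a coordinate axis is an equilibrium. The point $(t,0,0)$ with $t\ne0$ is not a Minty point, since the sum in (A3) for these weights then equals $-tc_1x_2x_3$. So this game violates the hypothesis of [2], while Theorems 4.1 and 4.2 apply.

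**Example 5.3.** In the electricity market model of [2], firm $i$ operates the units $j\in I_i$, each within a nondegenerate capacity interval. With $\sigma_i=\sum_{j\in I_i}x_j$ and $\sigma=\sum_i\sigma_i$, its net cost is
$$\theta_i(x)=\sum_{j\in I_i}c_j(x_j)-(a-b\sigma)\sigma_i .$$
Here $b>0$, and we take the possibly nonsmooth functions $c_j$ to be finite and convex on $\mathbb R$. The partial subdifferentials together form the subdifferential of the convex function
$$\sum_jc_j(x_j)-a\sigma+\frac b2\Big(\sigma^2+\sum_i\sigma_i^2\Big).$$
Thus (A3) holds with unit weights at any minimizer of this function over $C$. By Theorem 4.2, the outputs converge a.s. to an equilibrium when each firm observes only its own profit. The firms need not know the price function or the outputs of their rivals.

## 6. Conclusion

For an equilibrium problem that is upper semicontinuous in the first argument, one dual solution suffices for almost sure norm convergence from single subgradient samples, under the conditions (B1)–(B3) and $\sum\alpha_k=\infty$. On product sets, the blocks need only common step sizes. This gives convergent uncoupled and payoff-based learning rules for the games of Section 4.

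The rate in Theorem 3.2 concerns the averaged gap, not the distance to the limit. The limit need not be a dual solution or the solution nearest to the starting point, so the bilevel problem of [2, Section 4] is not addressed here. We have not tested the algorithms numerically.
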